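# Episodic Contextual Bandits with Many Knapsacks: $\sqrt H$ Resources Are as Hard as Arbitrarily Many

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the episodic contextual bandit-with-knapsack model of Cheung and Li with $K$ resource types. For one resource, they bound the cost of learning the context distributions by a term of order $H\sqrt T$, where $H$ is the episode length and $T$ is the number of episodes. We show that for $K\ge2$ and $T\ge H^2$ the minimax cost is $\tilde\Theta(\min\{K,\sqrt H\}\sqrt{HT})$, over instances whose action sets and consumption levels are polynomial in $H$. The cost is linear in $K$, although independent subproblems produce only a factor $\sqrt K$. From $\sqrt H$ resources onward, the rate $H\sqrt T$ cannot be improved beyond logarithms, even if every conversion is certain and all consumption vectors are binary. We also determine the optimal dependence on the amount of unlabeled data. The lower bound builds a commitment scheme out of knapsack constraints. The upper bound is attained by empirical dynamic programming.

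## 1 Introduction

In contextual bandits with knapsacks (contextual BwKs), a decision maker (DM) serves a stream of requests from limited stocks. When the stocks are renewed periodically, the DM can hope to approach the optimal online policy. Cheung and Li [1] formalize this with $T$ episodes of $H$ steps, where the context at step $h$ has an unknown distribution $\Lambda_h$ on an arbitrary set.

Their regret bound has two terms. One pays for learning the conversion probabilities. The other, which we call the *context term*, pays for learning $\Lambda_1,\dots,\Lambda_H$. It is $\tilde O(LH\sqrt T)$, where $L$ bounds the consumption in a step, and $M$ unlabeled context arrays lower it to $\tilde O(LHT/\sqrt{M+T})$. They prove no lower bound for this term, and they identify the restriction to one resource type as the shortcoming of their results.

How small can the context term be made with $K$ resource types? We show that, for $M+T\ge H^2$, its minimax order is
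$$\tilde\Theta\left(\min\{K,\sqrt H\}\cdot\frac{\sqrt H\,T}{\sqrt{M+T}}\right).$$
The lower bound holds for every $K\ge2$ if $L$ is a fixed polynomial in $H$. It holds for $L=1$ once $K$ is logarithmic in $H$. The upper bound is logarithmic in $L$ and in the number of actions, and it is independent of the number of contexts.

The obstacle to a lower bound is that a knapsack has little memory. An action's reward does not depend on the state, and earlier decisions survive only through a sum. We force the DM to make $\Theta(H)$ guesses by recording each guess in a few shared resources, so that changing it afterwards leaves an imbalance that can rarely be repaired. For the upper bound, we summarize the value function near the current budget by a Gibbs measure. This measure moves slowly along a trajectory, which limits how much a policy can overfit.

**Related Works.** Contextual BwKs originate in [2], and the conversion model in [3]. These works treat one episode. Multi-resource allocation from historical samples is studied in [5, 6, 7] against fluid or hindsight benchmarks. Such benchmarks can exceed the optimal online value by $\Omega(\sqrt H)$ in each episode (see [4] for the fluid case), so these results do not determine the regret considered here.

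The closest work on learning the optimal online policy concerns a single item. Guo et al. [8] prove sample bounds linear in the number of buyers. Jin et al. [9] remove this dependence for welfare, and show that it is necessary for revenue, where purchase probabilities are unknown. Recent extensions treat partial feedback [10, 11]. We borrow two ideas from [9]: summing estimation errors as a backward martingale, and hiding information in rare events. Lower bounds for general episodic reinforcement learning [12] use state-dependent rewards, which a knapsack does not provide. We know of no earlier result that determines the dependence of the context term on $K$.

Our construction uses Sidon sets [13] in the manner of algebraic manipulation detection codes [14], together with the expansion property behind expander codes [15]. Our upper bound uses chaining [16], in a form close to [17], and an analogue of martingale jump inequalities [18]. Comparing two budgets by letting one copy the other's action is a standard device, also used in [1].

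**Notation.** We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. Vector inequalities are coordinatewise. For a distribution $\mu$, we write $\mu f$ for the mean of $f$. The notation $O(\cdot)$ hides absolute constants, and tildes also hide powers of $\log(HKLA(M+T))$, where $A$ bounds the number of actions.

## 2 Problem Formulation

### 2.1 Model

We use the model of [1] with vector budgets and $r_{\max}=1$.

**Parameters.** Contexts lie in a measurable set $\Theta$, and the action set $\mathcal A$ has at most $A$ elements. Each pair $(\theta,a)$ has a conversion probability $\rho(\theta,a)$, a reward $r(\theta,a)\le1$ and a consumption vector $d(\theta,a)\in\{0,\dots,L\}^K$. All three vanish for the null action and for the null context. At budget $b$, the feasible actions are
$$\mathcal A(b,\theta)=\{a:\ r(\theta,a)\ge0,\ d(\theta,a)\le b\}.$$

**Dynamics.** Episode $t$ starts with a budget $B_t\in\{0,\dots,LH\}^K$, chosen obliviously and revealed when the episode begins. At step $h$, the DM sees an independent context $\theta\sim\Lambda_h$ and chooses a feasible action $a$. With probability $\rho(\theta,a)$ it earns $r(\theta,a)$ and spends $d(\theta,a)$. Otherwise it earns and spends nothing. The realized reward is denoted $R_{h,t}$.

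**Knowledge on Model.** The DM does not know $\Lambda_1,\dots,\Lambda_H$, but it starts with $M\ge0$ independent arrays drawn from $\prod_h\Lambda_h$. We put $N=M+T$. To isolate the context term, we let the DM know $r$, $d$ and $\rho$. The confidence bound oracle of [1] can then return intervals of width zero. A lower bound in this setting remains valid when $\rho$ is unknown.

**Objective.** Let $\mathsf{opt}_t$ be the optimal expected reward in episode $t$ when the model is known. We study the expectation of
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big[\mathsf{opt}_t-\sum_{h=1}^HR_{h,t}\Big].$$
Since $\mathrm{Reg}(T)\le HT$, a bound that fails with probability $\delta$ also bounds the expectation up to $\delta HT$. Our lower bound therefore limits high-probability guarantees as well.

### 2.2 Bellman Equations in Surplus Form

Given distributions $\hat\Lambda_1,\dots,\hat\Lambda_H$, set $\hat U_{H+1}=0$. For $b\in\mathbb Z_{\ge0}^K$, define
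$$S_h(b,\theta)=\max_{a\in\mathcal A(b,\theta)}\rho(\theta,a)\Big[r(\theta,a)-\hat U_{h+1}(b)+\hat U_{h+1}(b-d(\theta,a))\Big],\tag{1}$$
$$\hat U_h(b)=\hat U_{h+1}(b)+\hat\Lambda_hS_h(b,\cdot).\tag{2}$$
These are the Bellman equations of the model $(\hat\Lambda_h)_h$. In particular, $\hat U_1(B_t)=\mathsf{opt}_t$ if $\hat\Lambda_h=\Lambda_h$ for all $h$. We call $S_h$ the *surplus*.

By backward induction, $\hat U_h$ is nondecreasing in $b$, and
$$0\le S_h\le1,\qquad 0\le\hat U_h-\hat U_{h+1}\le1.\tag{3}$$
Also, $S_h$ and $\hat U_h$ are unchanged when the coordinates of $b$ are capped at $L(H-h+1)$.

## 3 Hard Instances and a Matching Algorithm

### 3.1 Instance Design

Assume that
$$H\ge20,\qquad N\ge H,\qquad A\ge5H^2,\qquad K\ge2q,\quad\text{where }q=\left\lceil\frac{7\log H}{\log(L+1)}\right\rceil.\tag{4}$$
The last condition holds for $K=2$ and $L=H^7$. It also holds for $L=1$ and $K\ge2\lceil7\log_2H\rceil$. Set
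$$J=\lfloor H/2\rfloor,\quad Q=H^2,\quad D=\lceil\log_2(4J)\rceil,\quad k=\max\left\{1,\left\lfloor\min\left\{\frac{K-1}{32Dq},\frac{\sqrt J}2\right\}\right\rfloor\right\},$$
$$p=\frac{k^2}J,\quad \varepsilon=\frac12\sqrt{\frac pN},\quad \beta=(k^2-4k)^+,\quad \lambda=10+\log N,\quad \gamma=\frac1{6\lambda}.$$
Then $\varepsilon\le p\le1/4$, $J\varepsilon\le k/2$ and $kD\le H$.

**Tags.** A *key* is a pair $z=(\nu,g)\in[Q]\times\{-1,1\}$, consisting of a *nonce* $\nu$ and a *guess* $g$. Each key has a tag $s(z)\in\{0,\dots,L\}^q$, with the following property.

> **(P1)** Tags are distinct. Every nonzero $x\in\mathbb Z^q$ equals $s(z')-s(z)$ for at most one pair $(z,z')$.

**Resources.** A *cell* is a group of $2q$ resources. There are $16kD$ cells if $k\ge2$, and there is one cell if $k=1$. Each $j\in[J]$ is assigned a nonempty set $\mathcal N_j$ of at most $D$ cells. Writing $\mathcal N(I)=\bigcup_{j\in I}\mathcal N_j$, we require the following.

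> **(P2)** If $\mathcal N(I)\subseteq\mathcal N(I')$, then $\min\{|I|,k\}\le2|I'|$.

Appendix A.1 constructs the tags and the sets. In every episode, each resource of cell $c$ has budget $L\cdot|\{j:c\in\mathcal N_j\}|$. If $\beta>0$, one more resource holds $\beta$ *coupons*. If $\beta=0$, we omit that resource and the option to use it. At most $K$ resources are used in total.

**Requests.** The instances are indexed by $\sigma\in\{-1,1\}^J$. An episode has $J$ rounds of two steps, followed by a null context if $H$ is odd. In these rounds every non-null action converts with probability one. Round $j$ proceeds as follows.

1. *Commit.* The context reveals $j$ and a uniform nonce $\nu_j\in[Q]$. A non-null action chooses a guess $g_j$ and earns $1$. With $s=s(\nu_j,g_j)$, it consumes $(s,L\mathbf 1-s)$ from every cell in $\mathcal N_j$.
2. *Settle.* The context reveals $j$ and a signal $\xi_j$. The signal equals $\sigma_j$ with probability $p+\varepsilon$, equals $-\sigma_j$ with probability $p$, and is $0$ otherwise. A non-null action declares any key $(\nu',g')$ and may spend a coupon. With $s'=s(\nu',g')$, it consumes $(L\mathbf 1-s',s')$ from every cell in $\mathcal N_j$. It earns $1-\gamma$ if $\xi_j=-g'$ and no coupon is spent, and it earns $1$ otherwise.

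A common set of $4Q+1\le A$ actions suffices, with duplicates at commit steps. Only the signal distributions depend on $\sigma$.

### 3.2 Algorithm Design

The algorithm **Empirical-DP** is the usual sample average approximation. At the start of episode $t$, it holds $n=M+t-1$ context arrays. It takes $\hat\Lambda_h$ to be the empirical distribution of their $h$-th entries and solves (1)–(2). It then plays a maximizer in (1) at each step, with a fixed tie-breaking rule. If $n=0$, it plays the null action.

### 3.3 Main Results

**Theorem 3.1 (lower bound).** *There is an absolute constant $c_0>0$ such that, under (4), every algorithm satisfies*
$$\mathbb E[\mathrm{Reg}(T)]\ \ge\ \frac{c_0}{\log N}\,\min\left\{\frac K{\log^2H},\sqrt H\right\}\frac{\sqrt H\,T}{\sqrt N}$$
*on at least one instance of Section 3.1.*

**Theorem 3.2 (upper bound).** *On every instance, Empirical-DP satisfies both*
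$$\mathbb E[\mathrm{Reg}(T)]=O\left(\frac{HT\sqrt{\log(2A)}}{\sqrt N}\right)\quad\text{and}\quad\mathbb E[\mathrm{Reg}(T)]=\tilde O\left(\frac{K\sqrt H\,T}{\sqrt N}+\frac{K^{3/4}HT}{N^{3/4}}\right).$$

The last term is dominated by the preceding one when $N\ge H^2/K$, which gives the following.

**Corollary 3.3.** *If (4) holds and $N\ge H^2$, the minimax expected regret over instances with parameters $(H,K,L,A)$ is $\tilde\Theta\big(\min\{K,\sqrt H\}\sqrt H\,T/\sqrt N\big)$.*

| Context term | $M=0$ | General $M$ |
|---|---|---|
| $K=1$, upper bound of [1] | $\tilde O(LH\sqrt T)$ | $\tilde O(LHT/\sqrt{M+T})$ |
| $2\le K\le\sqrt H$ | $\tilde\Theta(K\sqrt{HT})$ | $\tilde\Theta(K\sqrt H\,T/\sqrt{M+T})$ |
| $K\ge\sqrt H$ | $\tilde\Theta(H\sqrt T)$ | $\tilde\Theta(HT/\sqrt{M+T})$ |

*Table 1. The last two rows hold under the conditions of Corollary 3.3.*

The last row shows that the rate of [1], without the factor $L$, is the best rate that can hold uniformly in $K$. When $L=1$, an action in our instances consumes $O(\log^2H)$ units in total. This conclusion is therefore the same whether $L$ bounds each coordinate of the consumption or their sum.

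The middle row shows that coupling between resources makes learning harder. If we divide the horizon among $K/2$ separate two-resource problems, the same row gives a total cost of order $K\sqrt{HT/K}=\sqrt{KHT}$. Coupled resources cost a further factor $\sqrt K$.

The results have three limitations. Theorem 3.1 needs at least two resources and polynomially many actions. Theorem 3.2 assumes a known $\rho$, and its dynamic program is exponential in $K$. Finally, we do not claim tightness for small $N$.

### 3.4 A High Level View on the Proof of Theorem 3.1

Fix an episode. Set $g_j=1$ if the DM plays the null action at the commit step of round $j$. Call round $j$ a *miss* if $\xi_j=-g_j$, and let $X$ be the number of misses.

A DM who knows $\sigma$ can guess $g_j=\sigma_j$, declare the committed key, and spend coupons on the first $\beta$ misses. This uses exactly the budget of every cell. Hence
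$$\mathsf{opt}_t\ge2J-\gamma\,\mathbb E(X^*-\beta)^+,\qquad X^*\sim\mathrm{Bin}(J,p).\tag{5}$$
The DM may also skip steps, or declare a different key after seeing the signal. The next lemma shows that this helps only through an upper tail of $X$.

**Lemma 3.4.** *For every $\sigma$, every algorithm and every episode,*
$$\mathbb E\sum_hR_{h,t}\le2J-\gamma\,\mathbb E(X-\beta)^++\gamma\,\mathbb E(X-\beta-\lambda k)^+.$$

**Lemma 3.5.** *Let $\sigma$ be uniform. For every algorithm and every episode,*
$$\mathbb E(X-\beta)^+-\mathbb E(X^*-\beta)^+\ge0.1\,k\sqrt{J/N},\qquad \mathbb E(X-\beta-\lambda k)^+\le0.02\,k\sqrt{J/N}.$$

The lemmas are proved in Appendices A.2 and A.3. Together with (5), they show that the expected regret, averaged over $\sigma$, is at least $0.08\,\gamma kT\sqrt{J/N}$. Since $Dq=O(\log^2H)$, we have $k=\Omega(\min\{K/\log^2H,\sqrt H\})$. This proves Theorem 3.1. ∎

The coupons explain the linear dependence on $K$. The cells can enforce only about $k$ fines. With coupons, an episode can contain about $k^2$ misses while only about $k$ of them are fined, and one extra miss is still fined with constant probability.

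### 3.5 A High Level View on the Proof of Theorem 3.2

Fix an episode with $n\ge1$ arrays, and let $b_1,\dots,b_{H+1}$ be its budgets. For a sequence $f=(f_h)_{h\le H}$ of functions on $\Theta$, write
$$\mathrm{Err}(f)=\sum_h(\hat\Lambda_h-\Lambda_h)f_h,\qquad\mathrm{Var}(f)=\sum_h\mathrm{Var}_{\Lambda_h}(f_h).$$

The $\hat\Lambda_h$ are independent and unbiased. The empirical value of the true optimal policy therefore has mean $\mathsf{opt}_t$, and so $\mathbb E\hat U_1(b_1)\ge\mathsf{opt}_t$. Telescoping (2) along the trajectory gives
$$\mathsf{opt}_t-\mathbb E\sum_hR_{h,t}\le\mathbb E\,\mathrm{Err}(f^*),\qquad f_h^*=S_h(b_h,\cdot).\tag{6}$$

Let $\mathcal W$ consist of this episode's contexts and of independent uniform variables that decide its conversions. Call $f$ *backward adapted* if each $f_h$ is determined by $\mathcal W$ and the samples of steps $h+1,\dots,H$. For a fixed budget path, the surplus functions are backward adapted. The actual path depends on the samples, and we pay for this through its description length.

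**Lemma 3.6.** *Let $(f^c)_c$ be a countable family of backward adapted sequences, with deterministic lengths $|c|$ satisfying $\sum_ce^{-|c|}\le1$. Let $\hat c$ be any random index such that $|f_h^{\hat c}|\le\delta$ for all $h$, where $\delta$ is a constant. Then*

*(a) $\mathbb E\,\mathrm{Err}(f^{\hat c})\le\delta\sqrt{2H\,\mathbb E|\hat c|/n}$;*

*(b) if $\delta=1$, then $\mathbb E\,\mathrm{Err}(f^{\hat c})\le2\sqrt{\mathbb E|\hat c|\cdot\mathbb E\,\mathrm{Var}(f^{\hat c})/n}+2\,\mathbb E|\hat c|/n$.*

Given $\mathcal W$, each of the at most $A^H$ action sequences determines a budget path, where infeasible actions are treated as null. Part (a) yields
$$\mathbb E\,\mathrm{Err}(f^*)\le H\sqrt{2\log A/n}.\tag{7}$$
To improve on this for small $K$, we approximate $f^*$ by sequences with shorter descriptions.

**A Gibbs measure on extra budget.** Put $\ell=\lceil\log_2H\rceil+2$, $m=21\ell$ and $\Gamma=K(m+1)\log(2mKL)$. For $w\in\mathbb Z_{\ge0}^K$, define
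$$\omega(w)=\prod_{i=1}^K(w_i+1)^me^{-w_i/(KL)},\qquad F_{h,b}(w)=\hat U_h(b+w)-\hat U_h(b),$$
$$\Phi_{h,b}=\log\sum_w\omega(w)e^{-F_{h,b}(w)},\qquad\mu_{h,b}(w)=\omega(w)e^{-F_{h,b}(w)-\Phi_{h,b}}.$$
We have $0\le F_{h,b}\le H$, and the term $w=0$ of the sum equals $1$. The inequality $\sum_{j\ge0}(j+1)^mx^j\le m!(1-x)^{-m-1}$ for $0<x<1$ then gives
$$0\le\Phi_{h,b}\le\Gamma=\tilde O(K).\tag{8}$$

**A proxy for the surplus.** For a consumption vector $d$, let
$$\zeta_d(w)=\Big(\sum_i\frac{d_i}{w_i+1}\Big)^{-1},\qquad \zeta_0=\infty.$$
Say that $w$ is *deep for $d$* if $\zeta_d(w)\ge\ell$, and let $\mathrm{Sh}(d)$ be the set of all other $w$. Since $\ell\ge2$, a deep $w$ satisfies
$$w\ge d,\qquad\frac{\omega(w)}{\omega(w-d)}\le(1-1/\ell)^{-m}\le4^{21}.\tag{9}$$
Define $\psi_{h,b}(w,d)=\min\{1,F_{h,b}(w)-F_{h,b}(w-d)\}$ if $w$ is deep for $d$, and $\psi_{h,b}(w,d)=1$ otherwise. The proxy is
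$$G_{h,b}(\theta)=\max_{a\in\mathcal A}\rho(\theta,a)\Big[r(\theta,a)-\sum_w\mu_{h,b}(w)\,\psi_{h,b}(w,d(\theta,a))\Big]\in[0,1].$$

**Lemma 3.7.** *For any two pairs $(h,b)$ and $(h',b')$, we have $\|G_{h,b}-G_{h',b'}\|_\infty=O(\|\mu_{h,b}-\mu_{h',b'}\|_1)$.*

We write $\mu_h,F_h,\Phi_h,G_h$ for these objects at $(h,b_h)$. Let
$$\eta=\max_{h,b}|(\hat\Lambda_h-\Lambda_h)S_h(b,\cdot)|.$$
The maximum involves at most $P=(H+1)(LH+1)^K$ distinct pairs, and $\log(2P)\le\Gamma$. Since $S_h(b,\cdot)$ is independent of the samples of step $h$, Hoeffding's lemma gives $\mathbb E\eta\le\sqrt{\Gamma/n}$.

For $0<\delta\le1$, partition $[H+1]$ from left to right into *$\delta$-intervals*. A new interval starts at $h$ when $\mu_h$ is at $\ell_1$-distance more than $\delta$ from the measure at the start of the current interval.

**Lemma 3.8.** *Given the samples, the expected number of $\delta$-intervals is at most $1+2(\Gamma+2H\eta)/\delta^2$.*

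**Lemma 3.9.** *Given the samples, $\mathbb E\sum_h\mathrm{Var}_{\Lambda_h}(f_h^*-G_{h+1})=O(\Gamma^2+\Gamma H\eta)$.*

Lemmas 3.6–3.9 are proved in Appendices A.4–A.7.

**Chaining.** Put $V=\Gamma^2+\Gamma^{3/2}H/\sqrt n$. For $i=0,\dots,\ell$, let $f^{(i)}_h=G_e$, where $e$ is the last index of the $2^{-i}$-interval containing $h+1$. Put $f^{(-1)}=0$. By Lemma 3.7,
$$\|f^{(i)}_h-G_{h+1}\|_\infty=O(2^{-i}),\qquad\|f^{(i)}_h-f^{(i-1)}_h\|_\infty=O(2^{-i}).$$

The sequence $f^{(i)}$ is described by the list of pairs $(e,b_e)$ at the ends of its intervals. Any fixed list defines a backward adapted sequence: at step $h$, use $G_{e,b}$ for the first listed pair with $e>h$, or $0$ if there is none. Give a list of $u\ge1$ pairs the length $u\log(2P)$. These lengths satisfy the condition of Lemma 3.6, and so do their sums over pairs of lists.

By Lemma 3.8, the two lists describing $f^{(i)}-f^{(i-1)}$ have expected total length $O(4^iV)$. Lemma 3.6(a) therefore gives
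$$\mathbb E\,\mathrm{Err}(f^{(i)}-f^{(i-1)})=O\big(\sqrt{HV/n}\big).$$

Given $\mathcal W$, the remainder $f^*-f^{(\ell)}$ is described by the action sequence and the set of interval ends. There are at most $(2A)^H$ such descriptions, and each defines a backward adapted sequence. Lemma 3.9 and $H4^{-\ell}\le1$ give $\mathbb E\,\mathrm{Var}(f^*-f^{(\ell)})=O(V)$. By Lemma 3.6(b),
$$\mathbb E\,\mathrm{Err}(f^*-f^{(\ell)})=O\Big(\sqrt{HV\log(2A)/n}+H\log(2A)/n\Big).$$
Adding these bounds yields
$$\mathbb E\,\mathrm{Err}(f^*)=\tilde O\big(K\sqrt{H/n}+K^{3/4}Hn^{-3/4}\big).\tag{10}$$

It remains to sum (7) and (10) over the episodes. An episode with $n=0$ costs at most $H$, which has the order of both bounds at $M+t=1$. In every other episode, $n\ge(M+t)/2$. Since $M+t\ge tN/T$, we have $\sum_{t\le T}(M+t)^{-\alpha}\le TN^{-\alpha}/(1-\alpha)$ for $0<\alpha<1$. Theorem 3.2 now follows from (6). ∎

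### 3.6 Benefits of Unlabeled Feature Data

Corollary 3.3 shows that the factor $T/\sqrt{M+T}$ found in [1] is the optimal dependence on unlabeled data in the multi-resource model. The benefit of such data is thus a property of the problem.

For example, in the pricing application of [1], the cost of learning $\rho$ grows as $\sqrt{HT}$. Assume (4) and $T\ge H^2$. Up to logarithms, bringing the worst-case context term down to that order requires $M+T$ of order $\min\{K^2,H\}\,T$, and this amount suffices.

## A Proofs

### A.1 Proof of Properties (P1) and (P2)

Number the keys by $u\in[2Q]$. The tag of $u$ is the vector of base-$(L+1)$ digits of $u+4Qu^2$. This integer is at most $18H^6<H^7$, so $q$ digits suffice, and the tags are distinct.

A nonzero difference of tags determines the integer $(u'-u)+4Q(u'^2-u^2)$, where $u'\ne u$. Since $|u'-u|<2Q$, its residue modulo $4Q$ determines $u'-u$. It then determines $u'^2-u^2$, and hence $u'+u$. This proves (P1).

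For $k=1$, assign the single cell to every round, and (P2) is immediate. For $k\ge2$, arrange the cells in $D$ rows of length $16k$. Let each $\mathcal N_j$ pick one cell from each row, uniformly and independently.

Fix a set $I$ of $u\le k$ rounds. Each of its $Du$ picks repeats an earlier one with conditional probability at most $1/16$. Hence
$$\Pr\big(|\mathcal N(I)|<Du/2\big)\le2^{Du}16^{-Du/2}\le(4J)^{-u}.$$
A union bound over all such $I$ gives at most $\sum_{u\ge1}4^{-u}<1$. Some choice therefore satisfies $|\mathcal N(I)|\ge\frac D2\min\{|I|,k\}$ for every $I$. Since $|\mathcal N(I')|\le D|I'|$, (P2) follows. ∎

### A.2 Proof of Lemma 3.4

Let $\mathcal Z$ be the set of rounds in which the DM plays the null action at least once. Let $\mathcal L$ be the set of other rounds in which the declared key differs from the committed key. We call the rounds in $\mathcal L$ *lies*.

Every miss outside $\mathcal Z\cup\mathcal L$ costs either a coupon or the fine $\gamma$. Therefore
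$$\sum_hR_{h,t}\le2J-|\mathcal Z|-\gamma\,(X-\beta-|\mathcal L|-|\mathcal Z|)^+.$$
For real $x$ and $u\ge0$,
$$x^+-(x-u)^+=\min\{u,x^+\}\le\lambda\min\{u,k\}+(x-\lambda k)^+.$$
Since $\gamma\lambda=1/6$, it suffices to prove that
$$\Xi:=\tfrac16\min\{|\mathcal L|+|\mathcal Z|,k\}-|\mathcal Z|\quad\text{satisfies}\quad\mathbb E\,\Xi\le0.$$

The *imbalance* of a cell is the sum of $s-s'$ over the completed rounds outside $\mathcal Z$ that use the cell. Call round $j$ *lucky* if some cell in $\mathcal N_j$ enters the round with an imbalance $x\ne0$ such that $x+s(\nu_j,g)-s(z')=0$ for some guess $g$ and key $z'$.

By (P1), each such cell allows at most one value of $\nu_j$. The nonce is independent of the past, and a nonzero imbalance requires an earlier lie. The event $\mathcal E$ that some round is lucky therefore satisfies
$$\Pr(\mathcal E)\le\frac{JD}Q\Pr(\mathcal L\ne\emptyset).$$

Suppose that $\mathcal E$ fails. The first lie that uses a cell makes its imbalance nonzero, and the imbalance never returns to zero. Every cell in $\mathcal N(\mathcal L)$ thus ends with an imbalance $x\ne0$. If no round in $\mathcal Z$ used that cell, its total consumption would equal its budget vector plus $(x,-x)$, which is infeasible. Hence $\mathcal N(\mathcal L)\subseteq\mathcal N(\mathcal Z)$.

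By (P2), $\min\{|\mathcal L|,k\}\le2|\mathcal Z|$. Outside $\mathcal E$ we therefore have
$$\Xi\le-\tfrac12|\mathcal Z|\le-\tfrac12\mathbf 1(\mathcal L\ne\emptyset).$$
On $\mathcal E$ we have $\Xi\le k/6$. Using $kD\le H$,
$$\mathbb E\,\Xi\le-\tfrac12\Pr(\mathcal L\ne\emptyset)+\Big(\tfrac12+\tfrac k6\Big)\Pr(\mathcal E)\le\Big(\frac{kJD}{H^2}-\frac12\Big)\Pr(\mathcal L\ne\emptyset)\le0.\qquad∎$$

### A.3 Proof of Lemma 3.5

Before choosing $g_j$, the DM has seen at most $N$ copies of $\xi_j$. The law of every other context is unaffected by $\sigma_j$. The Kullback–Leibler divergence between the two possible laws of $\xi_j$ is
$$\varepsilon\log(1+\varepsilon/p)\le\varepsilon^2/p=1/(4N).$$
Pinsker's inequality gives $\Pr(g_j\ne\sigma_j)\ge\frac12(1-\sqrt{1/8})\ge0.3$.

Let $I_j$ indicate a miss in round $j$. If $g_j=\sigma_j$, put $I_j^*=I_j$. Otherwise let $I_j^*$ be $I_j$ times an independent Bernoulli variable of mean $p/(p+\varepsilon)$. Given $\sigma$ and everything before the signal, $I_j^*$ has mean $p$. We may therefore take $X^*=\sum_jI_j^*$.

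Under the same conditioning, $E_j=I_j-I_j^*\ge0$ has mean $\varepsilon\mathbf 1(g_j\ne\sigma_j)$. Writing $X^*_{-j}=X^*-I_j^*$, we have
$$(X-\beta)^+-(X^*-\beta)^+\ge\sum_jE_j\,\mathbf 1(X^*_{-j}\ge\beta).$$
The variables $I_i^*$ with $i>j$ are independent of everything up to round $j$. Integrating them out first, and then $E_j$, gives
$$\mathbb E\big[E_j\mathbf 1(X^*_{-j}<\beta)\big]\le\varepsilon\Pr(X^*_{-j}<\beta)\le0.1\,\varepsilon.$$
The last step is trivial if $\beta=0$. Otherwise it is Chebyshev's inequality, since $X^*_{-j}$ has mean at least $k^2-1/4$ and variance at most $k^2$. Each round thus contributes at least $0.2\varepsilon$, and $0.2J\varepsilon=0.1\,k\sqrt{J/N}$. This proves the first claim.

For the second claim, each miss has conditional probability at most $p+\varepsilon$. Hence
$$\mathbb Ee^{X/k}\le\exp\big((k^2+k/2)(k^{-1}+k^{-2})\big)\le e^{k+2}.$$
Using $x^+\le ke^{x/k}$ and $\beta/k\ge k-4$,
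$$\mathbb E(X-\beta-\lambda k)^+\le ke^{6-\lambda}=ke^{-4}/N\le0.02\,k\sqrt{J/N}.\qquad∎$$

### A.4 Proof of Lemma 3.6

Clip every $f_h^c$ to $[-\delta,\delta]$. This preserves adaptedness and does not change $f^{\hat c}$. Fix $c$, condition on $\mathcal W$, and reveal the samples from step $H$ down to step $1$. Then $\mathbb Ee^{\Xi_c}\le1$ for each of the choices
$$\Xi_c=un\,\mathrm{Err}(f^c)-u^2nH\delta^2/2\qquad(u>0),$$
$$\Xi_c=un\,\mathrm{Err}(f^c)-u^2n\,\mathrm{Var}(f^c)\qquad(\delta=1,\ 0<u\le1/2).$$
The first uses Hoeffding's lemma. The second uses $e^x\le1+x+x^2$ for $|x|\le1$.

By Jensen's inequality,
$$\mathbb E\big[\Xi_{\hat c}-|\hat c|\big]\le\log\mathbb E\sum_ce^{\Xi_c-|c|}\le0.$$
Dividing by $un$ and optimizing over $u$ proves both parts. ∎

### A.5 Proof of Lemma 3.7

The function $\chi(u,v)=u\min\{1,(\log(v/u))^+\}$ is $1$-Lipschitz in each argument on $(0,\infty)^2$. If $w$ is deep for $d$, then
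$$\mu_{h,b}(w)\,\psi_{h,b}(w,d)=\chi\Big(\mu_{h,b}(w),\ \frac{\omega(w)}{\omega(w-d)}\,\mu_{h,b}(w-d)\Big).$$
Otherwise the left side equals $\mu_{h,b}(w)$. Neither $\omega$ nor deepness depends on $(h,b)$.

By (9), replacing $(h,b)$ with $(h',b')$ changes the sum over $w$ by at most $(1+4^{21})\|\mu_{h,b}-\mu_{h',b'}\|_1$, uniformly in $d$. Multiplying by $\rho$ and maximizing over actions preserves this bound. ∎

### A.6 Proof of Lemma 3.8

Condition on the samples. Fix a step $h$ and the history before it, and put $b=b_h$. Let $\rho_\theta,r_\theta,d_\theta$ belong to the action that Empirical-DP takes at $(h,b,\theta)$. For $w\ge0$, define
$$D_w(\theta)=S_h(b+w,\theta)-S_h(b,\theta),$$
$$\mathrm{gap}_w(\theta)=S_h(b+w,\theta)-\rho_\theta\big[r_\theta-\hat U_{h+1}(b+w)+\hat U_{h+1}(b+w-d_\theta)\big].$$
The gap is nonnegative, because the action remains feasible at $b+w$.

Let $\Delta(w)=F_{h+1}(w)-F_h(w)$. Averaging over the conversion and using (1)–(2),
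$$\mathbb E[\Delta(w)\mid\theta]=D_w(\theta)-\hat\Lambda_hD_w-\mathrm{gap}_w(\theta).\tag{11}$$
Averaging over $\theta$ as well,
$$\mathbb E\Delta(w)\le2\eta-\Lambda_h\mathrm{gap}_w\le2\eta.\tag{12}$$
The definition of the Gibbs measures gives
$$\log\frac{\mu_h(w)}{\mu_{h+1}(w)}=\Delta(w)+\Phi_{h+1}-\Phi_h.\tag{13}$$

Let $\tau(h)$ be the start of the $\delta$-interval containing $h$. It is determined before step $h$. By (8), (12) and (13), the sum
$$\sum_{h=1}^H\sum_w\mu_{\tau(h)}(w)\log\frac{\mu_h(w)}{\mu_{h+1}(w)}$$
has expectation at most $\Gamma+2H\eta$.

Over each interval, this sum telescopes to a Kullback–Leibler divergence. For every interval except the last, it is the divergence between the measures at two consecutive starting points, which is at least $\delta^2/2$ by Pinsker's inequality. The last interval contributes a nonnegative amount. The lemma follows. ∎

### A.7 Proof of Lemma 3.9

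Keep the conditioning and notation of Appendix A.6. Write $\mu,F,\Phi$ for the objects at step $h$, and $\mu',F',\Phi'$ for those at step $h+1$. Let $x=b-b_{h+1}$ be the realized consumption, and let $\mathrm{KL}=\mathrm{KL}(\mu\|\mu')$. Define
$$\mathfrak d_h=\mathbb E\,\mathrm{KL}+\sum_w\mu(w)\,\Lambda_h\mathrm{gap}_w+\mathbb E(\Phi'-\Phi)^2+\frac1H.$$
We bound the total of these quantities, and then show that step $h$ contributes $O(\mathfrak d_h)$ to the sum in the lemma.

We will use the following comparison, valid for every $\varphi$ with values in $[0,1]$:
$$\mu'\varphi\le2\mu\varphi+2\sum_w\big(\sqrt{\mu'(w)}-\sqrt{\mu(w)}\big)^2\le2\mu\varphi+2\,\mathrm{KL}.\tag{14}$$

**Step 1: the total.** By (12) and (13), the first two terms of $\mathfrak d_h$ add up to at most $\mathbb E(\Phi'-\Phi)+2\eta$. In particular, $\mathbb E(\Phi'-\Phi)\ge-2\eta$. With (8), this gives
$$\mathbb E(\Phi'-\Phi)^2=\mathbb E(\Phi'^2-\Phi^2)-2\Phi\,\mathbb E(\Phi'-\Phi)\le\mathbb E(\Phi'^2-\Phi^2)+4\Gamma\eta.$$
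Both bounds telescope over the episode, so
$$\mathbb E\sum_h\mathfrak d_h=O(\Gamma^2+\Gamma H\eta).\tag{15}$$

**Step 2: extra budget shifts the surplus by nearly a constant.** Let $\Upsilon(u)=u^2$ for $|u|\le1$, and $\Upsilon(u)=2|u|-1$ otherwise. This function is convex, and
$$\Upsilon(u+v)\le2\Upsilon(u)+2\Upsilon(v),\qquad\Upsilon(u)\le\min\{u^2,\ 2|u|,\ 3(e^{-u}-1+u)\}.$$
For $u=\log(\mu/\mu')$, the $\mu$-mean of $e^{-u}-1+u$ is $\mathrm{KL}$. Hence (13) gives
$$\mu\Upsilon(\Delta)\le6\,\mathrm{KL}+2(\Phi'-\Phi)^2.$$
We have $|D_w-\hat\Lambda_hD_w|\le2$, and $u^2\le2\Upsilon(u)$ on $[-2,2]$. By (11) and Jensen's inequality,
$$\mathrm{Var}_{\Lambda_h}(D_w)\le2\Lambda_h\Upsilon(D_w-\hat\Lambda_hD_w)\le4\,\mathbb E\Upsilon(\Delta(w))+8\Lambda_h\mathrm{gap}_w.$$
Averaging over $w$ yields
$$\sum_w\mu(w)\,\mathrm{Var}_{\Lambda_h}(D_w)=O(\mathfrak d_h).\tag{16}$$

**Step 3: most extra budgets are deep.** We claim that
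$$\Lambda_h\big[\rho_\theta\,\mu(\mathrm{Sh}(d_\theta))\big]=\mathbb E\,\mu(\mathrm{Sh}(x))=O(\mathfrak d_h).\tag{17}$$
The equality holds because $\mathrm{Sh}(0)$ is empty. The event $\Phi'-\Phi>1$ has probability at most $\mathfrak d_h$. It therefore suffices to consider an outcome with $x\ne0$ and $\Phi'\le\Phi+1$.

The chosen action has nonnegative surplus and positive conversion probability, so $\hat U_{h+1}(b)-\hat U_{h+1}(b-x)\le1$. Together with (3), this gives
$$F'(w+x)=\hat U_{h+1}(b+w)-\hat U_{h+1}(b-x)\le F(w)+2.$$
Write $\zeta=\zeta_x$. The definitions give
$$\frac{\omega(w+x)}{\omega(w)}\ge e^{-1}\Big(1+\frac1{\zeta(w)}\Big)^m\ge e^{-1+m/(\zeta(w)+1)},\qquad\zeta(w+x)\le\zeta(w)+1.$$
The last inequality is $\sum_iu_i/(1+u_i)\ge(\sum_iu_i)/(1+\sum_iu_i)$, applied with $u_i=x_i/(w_i+1)$.

If $\zeta(w)\le2\ell$, then $m/(\zeta(w)+1)\ge7$. In that case
$$\mu'(w+x)\ge e^{7-1-2-1}\mu(w)\ge8\mu(w).$$
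Let $\varphi(w)=\min\{1,2^{\ell-\zeta(w)}\}$. Then $\varphi(w+x)\ge\varphi(w)/2$, and $\varphi(w)\le2^{-\ell}$ when $\zeta(w)>2\ell$. Thus
$$\mu'\varphi\ge\sum_{w:\,\zeta(w)\le2\ell}\mu'(w+x)\,\varphi(w+x)\ge4(\mu\varphi-2^{-\ell}).$$
Comparing with (14) gives $\mu(\mathrm{Sh}(x))\le\mu\varphi\le\mathrm{KL}+1/H$. This proves (17).

**Step 4: comparison with the proxy.** Define
$$\bar S(\theta)=\sum_y\mu'(y)\,S_h(b-x+y,\theta).$$
If $y$ is deep for $x$, then $y-x\ge0$. Moreover $\mu'(y)\le4^{21}\mu'(y-x)$, by (9) and the monotonicity of $F'$. By (14), every $\varphi$ with values in $[0,1]$ satisfies
$$\sum_{y\notin\mathrm{Sh}(x)}\mu'(y)\,\varphi(y-x)=O(\mu\varphi+\mathrm{KL}).\tag{18}$$
Also, (14) and (17) give
$$\mathbb E\,\mu'(\mathrm{Sh}(x))=O(\mathfrak d_h),\qquad\mathbb E\,\Lambda_h\big[\rho_\theta\,\mu'(\mathrm{Sh}(d_\theta))\big]=O(\mathfrak d_h).\tag{19}$$
In the second bound, $\theta$ is an integration variable, independent of the context that produced $x$.

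Variance is convex, and a difference of two surplus functions has variance at most $1$. Hence
$$\mathrm{Var}_{\Lambda_h}(\bar S-f_h^*)\le\mu'(\mathrm{Sh}(x))+\sum_{y\notin\mathrm{Sh}(x)}\mu'(y)\,\mathrm{Var}_{\Lambda_h}(D_{y-x}).$$
By (16), (18) and (19), the right side has expectation $O(\mathfrak d_h)$.

It remains to compare $\bar S$ with $G_{h+1}$. Write $\psi'=\psi_{h+1,b-x}$. Every action with parameters $(\rho,r,d)$ at $\theta$ satisfies
$$\rho\,[r-\psi'(y,d)]\le S_h(b-x+y,\theta).$$
Indeed, the left side is nonpositive if $r<0$ or $\psi'(y,d)=1$. Otherwise the action is feasible at $b-x+y$, and the left side is its objective value in (1). It follows that $0\le\bar S-G_{h+1}\le1$.

For the other direction, bound $G_{h+1}(\theta)$ from below using the action with parameters $(\rho_\theta,r_\theta,d_\theta)$. The difference
$$S_h(b-x+y,\theta)-\rho_\theta\,[r_\theta-\psi'(y,d_\theta)]$$
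is always at most $2$. If $y$ is deep for $x$, it is also at most $\mathrm{gap}_{y-x}(\theta)+\rho_\theta\mathbf 1(y\in\mathrm{Sh}(d_\theta))$. Therefore
$$\bar S(\theta)-G_{h+1}(\theta)\le2\mu'(\mathrm{Sh}(x))+\rho_\theta\,\mu'(\mathrm{Sh}(d_\theta))+2\sum_{y\notin\mathrm{Sh}(x)}\mu'(y)\min\{1,\mathrm{gap}_{y-x}(\theta)\}.$$
By (18), (19) and the definition of $\mathfrak d_h$, we obtain $\mathbb E\,\Lambda_h(\bar S-G_{h+1})=O(\mathfrak d_h)$. Consequently,
$$\mathbb E\,\mathrm{Var}_{\Lambda_h}(f_h^*-G_{h+1})\le2\,\mathbb E\,\mathrm{Var}_{\Lambda_h}(f_h^*-\bar S)+2\,\mathbb E\,\Lambda_h(\bar S-G_{h+1})=O(\mathfrak d_h).$$
Summing over $h$ and applying (15) proves the lemma. ∎
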